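# Short spectral steps improve the worst-case rate of gradient methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huang, Dai, Liu and Zhang introduced a monotone and a nonmonotone gradient method that alternate $h$ Dai–Yang steps with $s$ short steps, and proved $R$-linear convergence on strictly convex quadratics. The best factor known for these methods is $1-1/\kappa$, where $\kappa$ is the condition number. This is worse than the sharp factor $q=(\kappa-1)/(\kappa+1)$ of the steepest descent and Barzilai–Borwein methods. We show that both methods, unchanged, beat $q$ from every starting point, for all $h,s\ge1$, by a margin independent of the dimension. For large $\kappa$ the factor is at most $1-(\gamma-o(1))/\kappa$, and our lower bound on $\gamma$ tends to $9.18\ldots$ as $s/h\to\infty$, whereas $q$ corresponds to $\gamma=2$. In every fixed dimension, a suitable $s$ saves a power of $\kappa$. Long cycles also remove an isolated smallest eigenvalue from the rate.

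**AMS classification:** 90C20; 90C25; 65K05

## 1. Introduction

This paper concerns the convex quadratic problem
$$\min\ f(x)=\tfrac12(x-x^*)^TA(x-x^*),$$
where $A$ is symmetric positive definite with distinct eigenvalues $\lambda_1<\dots<\lambda_n$, $n\ge2$, and $\kappa=\lambda_n/\lambda_1$. A gradient method sets $x_{k+1}=x_k-\alpha_kg_k$ with $g_k=\nabla f(x_k)$, so that $g_{k+1}=(I-\alpha_kA)g_k$. We measure its speed by the worst-case factor
$$\rho(A)=\limsup_{k\to\infty}\ \sup\big(\|g_{k+1}\|/\|g_1\|\big)^{1/k},$$
where the supremum is over all runs and $g_k=0$ after termination. For every $\theta>\rho(A)$ one has $\|g_k\|\le C\theta^k\|g_1\|$, with $C$ independent of the starting point.

For steepest descent (SD), $\rho(A)$ equals
$$q=\frac{\kappa-1}{\kappa+1};$$
see Akaike [1]. For the Barzilai–Borwein (BB) method [2], Raydan [15] proved convergence, Dai and Liao [4] proved an $R$-linear rate, and Li and Sun [10] obtained the factor $1-1/\kappa$. Recently, Yang and Yuan [16] showed that the worst-case factor of BB is exactly $q$ for every $A$. The stepsize of Dai and Yang [5],
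$$\alpha_k^{AOPT}=\|g_k\|/\|Ag_k\|,$$
also has the factor $q$.

In all three cases the slowest runs zigzag between the two extreme eigenvectors. A well-known remedy is to insert short steps [6, 7]. For this purpose Huang, Dai, Liu and Zhang [9] defined
$$\bar\alpha_k=\frac{d_k^Td_k}{d_k^TAd_k},\qquad d_k=\frac{g_{k-1}}{\|g_{k-1}\|}-\frac{g_k}{\|g_k\|},$$
which tends to $1/\lambda_n$ along the Dai–Yang iteration when both extreme components of $g_1$ are nonzero. Given $h,s\ge1$, call step $k$ *long* if $\operatorname{mod}(k,h+s)<h$, and *short* otherwise. Their monotone method is
$$\alpha_k=\alpha_k^{AOPT}\ \text{ (long)},\qquad \alpha_k=\min\{\alpha_k^{AOPT},\bar\alpha_{k-1}\}\ \text{ (short)},\tag{M}$$
and their nonmonotone method is
$$\alpha_k=\alpha_{k-1}^{AOPT}\ \text{ (long)},\qquad \alpha_k=\min\{\alpha_{k-1}^{AOPT},\bar\alpha_{k-1}\}\ \text{ (short)}.\tag{N}$$
We allow a run to begin anywhere in the cycle. A quantity that is undefined, at the start or because $d_{k-1}=0$, may be replaced by any number in $[1/\lambda_n,1/\lambda_1]$.

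Theorem 3.1 of [9] states that both methods converge $R$-linearly. Its proof uses Dai's Property (A) [3] and gives no explicit factor. The later framework of Li and Huang [11] gives $1-1/\kappa$. Neither argument draws any benefit from the short steps, so neither shows that (M) or (N) is even as fast as SD. Faster rates are known for different rules, such as Chebyshev-type steps [14, 17] and, apart from exceptional starting points, cyclic SD [8, 12]. Those results do not apply to (M) or (N).

In this paper we prove that the short steps improve the worst case. We obtain four results for the methods exactly as they are defined in [9].

1. For all $h,s\ge1$ and $\kappa\ge\kappa_0>1$, both methods satisfy $\rho(A)\le q^{1+\vartheta}$, where $\vartheta=\vartheta(h,s,\kappa_0)>0$ (Theorem 3.3).
2. Uniformly in the dimension, $\rho(A)\le1-(\gamma-o(1))/\kappa$ as $\kappa\to\infty$, with an explicit lower bound on $\gamma$ that tends to $9.18\ldots$ as $s/h\to\infty$ (Theorem 3.4). For (M) with the pair $(h,s)=(10,100)$ tested in [9], $\gamma>6.15$. This is more than three times the constant of SD and BB.
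3. For both methods and every $A$ and $h$, some $s$ gives $\rho(A)\le\exp(-c\,\kappa^{\tau-1})$, where $c,\tau>0$ are explicit and depend only on $n$ and $h$ (Corollary 4.2).
4. As $s/h\to\infty$, $\limsup\rho(A)\le(\lambda_n-\lambda_2)/(\lambda_n+\lambda_2)$. This holds always for (N), and for (M) when $\lambda_2\ge2\lambda_1$ (Theorem 4.3).

We use Akaike's description of gradients by probability measures [1]. The passage to invariant measures and inequality (3.1) below follow Yang and Yuan [16]. The induction over eigenvalues in Theorem 4.1 follows [4, 15]. The idea that one long step per cycle can exploit a spectral gap appears, for prescribed stepsizes, in Oymak [13]. The main new ingredients are bounds on $\bar\alpha_k$ that hold at individual iterations, far from the Dai–Yang limit.

Section 2 proves these bounds. Section 3 derives the rates that are independent of the dimension. Section 4 treats long cycles, and Section 5 lists what remains open.

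## 2. Spectral properties of the short steps

### 2.1. Orbits

A multiple eigenvalue contributes only one direction to a run, and both methods are invariant under rotation and scaling. We therefore take $A=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$ with $\lambda_n=1$.

Let $\nu_k$ be the probability measure with mass $(g_k^{(i)})^2/\|g_k\|^2$ at $\lambda_i$. Put $r_k=\|g_{k+1}\|/\|g_k\|$, and let $\beta_k,\sigma_k,\bar\beta_k$ be the reciprocals of $\alpha_k,\alpha_k^{AOPT},\bar\alpha_k$. Then
$$r_k^2=\int(1-\alpha_k\lambda)^2d\nu_k,\qquad r_k^2\,d\nu_{k+1}=(1-\alpha_k\lambda)^2d\nu_k,\tag{2.1}$$
$$\sigma_k^2=\int\lambda^2d\nu_k,\qquad \bar\beta_{k+1}=\frac{\int\lambda(r_k-1+\alpha_k\lambda)^2d\nu_k}{\int(r_k-1+\alpha_k\lambda)^2d\nu_k}.\tag{2.2}$$

We shall take limits of runs, so we need a slightly wider notion. An *orbit* is a sequence, indexed by $k\in\mathbb Z$, of probability measures $\nu_k$ on $[0,1]$, numbers $\beta_k=1/\alpha_k\in(0,1]$, and labels "long" or "short". We require $r_k>0$, the relations (2.1)–(2.2), and the rule (M) or (N). If $\nu_k$ is a point mass, $\bar\beta_{k+1}$ is arbitrary. The labels repeat in cycles of $h$ long and $s$ short steps, except in Section 4.2, where all labels may be short. On any orbit,
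$$|1-\alpha_k\lambda|\le\alpha_k\quad(0\le\lambda\le1),\qquad r_k\le\alpha_k.\tag{2.3}$$

For the rest of Section 2, fix $0\le a<c\le1$ and an orbit whose measures are carried by $[a,1]$ and are not point masses. Then $\beta_k>a$. Define
$$\zeta=\frac{\lambda-a}{c-a},\qquad t_k=\frac{c-a}{\beta_k-a},\qquad \bar t_k=\frac{c-a}{\bar\beta_k-a},\qquad z=\frac{c-a}{1-a}.$$
Thus $t_k\ge z$, and $t_k\le\bar t_{k-1}$ at short steps.

Since $1-\alpha_k\lambda=(1-\alpha_ka)(1-t_k\zeta)$, we can choose positive multiples $\mu_k$ of $\nu_k$ with $d\mu_{k+1}=(1-t_k\zeta)^2d\mu_k$. The same identity gives
$$\frac1{\bar t_{k+1}}=\frac{\int\zeta\,u^2\,d\mu_k}{\int u^2\,d\mu_k},\qquad u=r-1+t_k\zeta,\qquad r^2=\int(1-t_k\zeta)^2d\nu_k.\tag{2.4}$$
Put
$$P_k=\mu_k\{\zeta<1\},\qquad F_k=\int_{\zeta\ge1}\zeta^{-1}d\mu_k,\qquad e_k^2=\int_{\zeta<1}\zeta^2d\mu_k.$$
We say that the orbit *has the gap* $(a,c)$ if every $\nu_k$ is carried by $\{a\}\cup[c,1]$ and $0<\nu_k\{a\}<1$. In that case $e_k=0$, $P_k$ is constant, and $\Phi_k=F_k/P_k$ is a function of $\nu_k$.

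### 2.2. Bounds for a single step

The first lemma uses the condition
$$\int\zeta(\zeta-1)\,d\nu_k\ge0,\tag{2.5}$$
which holds automatically when the orbit has the gap $(a,c)$.

**Lemma 2.1.** *Suppose that (2.5) holds at index $k$.*

*(a) If $t_k>1$, then $\bar t_{k+1}\le2t_k/(1+\sqrt{t_k-1})^2$. This bound is at most $2$, and it is at most $10/9$ when $5/4\le t_k\le5$.*

*(b) If $t_k\le1$ and $k+2$ is a short step of (N), then*
$$t_{k+2}\le\max\Big\{4t_k,\ \frac{8-4t_k}{4-3t_k}\Big\}\le4.$$

*Proof.* Write $t=t_k$ and $m_j=\int\zeta^jd\nu_k$. Both $\int\zeta\,d\nu_{k+1}$ and $1/\bar t_{k+1}$ depend only on $t,m_1,m_2,m_3$, and both increase with $m_3$.

Consider the Gauss–Radau measure with mass $\sin^2\phi=m_1^2/m_2\in(0,1)$ at $\theta=m_2/m_1\ge1$ and the remaining mass at $0$. It has the same $m_1$ and $m_2$, and its third moment is $m_2^2/m_1\le m_3$. For this measure the step takes the unit vector at angle $\phi\in(0,\pi/2)$ to the unit vector at angle $\phi'\in(-\pi/2,\pi/2)$, where
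$$\tan\phi'=y\tan\phi,\qquad y=1-t\theta.$$
The difference of these vectors is orthogonal to their bisector. Hence
$$\int\zeta\,d\nu_{k+1}\ge\theta\sin^2\phi',\qquad \frac1{\bar t_{k+1}}\ge\theta\cos^2\frac{\phi+\phi'}2.$$

Suppose that $y\le0$. Then $\cos(\phi+\phi')\ge2\sqrt{|y|}/(1+|y|)$. For $y<0$ this follows from $|\tan(\phi+\phi')|\le|1+y|/(2\sqrt{|y|})$, and for $y=0$ it is trivial. As $1+|y|=t\theta$, we obtain
$$\bar t_{k+1}\le2t/(1+\sqrt{t\theta-1})^2.$$
This proves (b) when $y\le0$, and it proves the bound in (a). That bound equals $1+\big(\frac{1-\sqrt{t-1}}{1+\sqrt{t-1}}\big)^2$, which gives the two numerical claims.

Suppose now that $0<y<1$. For fixed $y$, the quantity $\sin^2\phi'$ increases with $\phi$, while $\cos^2\frac{\phi+\phi'}2$ decreases. They agree when $\phi=\pi-3\phi'$, that is, when $\tan^2\phi'=(1+3y)/(3+y)$. Their common value is then $(1+3y)/(4+4y)$. Since $\sigma_{k+1}\ge\int\lambda\,d\nu_{k+1}$,
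$$\frac1{t_{k+2}}\ge\theta\,\frac{4-3t\theta}{8-4t\theta}.$$
The right side is concave in $\theta\in[1,1/t]$, and its two endpoint values give (b). ∎

**Lemma 2.2.** *Let $u$ be as in (2.4), with its norm taken in $L^2(\mu_k)$. If $t_ke_k<\sqrt{P_k}$, then*
$$\Big(1-\frac{4t_k^2e_k^2}{\|u\|^2}\Big)\bar t_{k+1}\le1+\frac{\max\{F_k,F_{k+1}\}}{(\sqrt{P_k}-t_ke_k)^2}.$$
*In particular, if the orbit has the gap $(a,c)$, then every short step satisfies*
$$t_k\le1+\max\{\Phi_{k-2},\Phi_{k-1}\}.\tag{2.6}$$

*Proof.* The function $\hat u=r+1-t_k\zeta$ is orthogonal to $u$. Let the subscripts $-$ and $+$ denote restriction to $\{\zeta<1\}$ and $\{\zeta\ge1\}$, and put $Q=\int\zeta u^2d\mu_k$. Clearly $\|u_+\|^2\le Q$.

Since $u-\frac{r-1}{r+1}\hat u=\frac{2r}{r+1}t_k\zeta$, the part of $u_-$ orthogonal to $\hat u_-$ has norm at most $2t_ke_k$. For the parallel part, the Cauchy–Schwarz and triangle inequalities give
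$$\langle u_-,\hat u_-\rangle^2=\langle u_+,\hat u_+\rangle^2\le Q\big(r\sqrt{F_k}+\sqrt{F_{k+1}}\big)^2,\qquad \|\hat u_-\|\ge(r+1)(\sqrt{P_k}-t_ke_k).$$
Add the three contributions to $\|u\|^2$ and use $Q=\|u\|^2/\bar t_{k+1}$. ∎

For the monotone method, the quantity $F_k$ is in turn controlled by the Dai–Yang stepsize.

**Lemma 2.3.** *Consider any step of (M), and let $\chi=(\beta_k-a)/(\beta_k+a)$.*

*(a) If $t_k\le1$, then $F_{k+1}\le(1-t_k)F_k+t_kP_k$. If also $a=0$, then $F_{k+1}\le(1-t_k)F_k+t_kP_k/4$.*

*(b) If $t_k>1$, then $F_{k+1}\le t_kP_k/(\sqrt\chi+\sqrt{1+\chi})^2$. If also $a=0$, then $F_{k+1}\le\min\{1,0.172\,t_k\}P_k$.*

*Proof.* Put $v=t_k\zeta$, so that $(\lambda^2-\beta_k^2)/(\beta_k^2-a^2)=(v-1)(1+\chi v)$. From $\beta_k\ge\sigma_k\ge\int\lambda\,d\nu_k$ we get
$$\int_{\zeta\ge1}(v-1)\,d\mu_k\le P_k,\qquad \int_{\zeta\ge1}(v-1)(1+\chi v)\,d\mu_k\le P_k.\tag{2.7}$$
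Moreover,
$$F_{k+1}=t_k\int_{\zeta\ge1}\frac{(v-1)^2}{v}\,d\mu_k=F_k+t_k\int_{\zeta\ge1}(v-2)\,d\mu_k.$$

For the first claim of (a), use $v-2\le(v-1)-\zeta^{-1}$ and (2.7). For the second, $\chi=1$, and it suffices to show that $v-2\le\frac14(v^2-1)-\zeta^{-1}$. This holds because
$$\zeta^{-1}\le\min\{1,1/v\}\le\tfrac14\big((v-2)^2+3\big).$$
The last inequality is clear for $v\le1$. For $v\ge1$ it reads $(v-1)(v^2-3v+4)\ge0$.

In (b) we have $v>1$ on $\{\zeta\ge1\}$, and
$$\frac{v(1+\chi v)}{v-1}=\chi(v-1)+1+2\chi+\frac{1+\chi}{v-1}\ge(\sqrt\chi+\sqrt{1+\chi})^2.$$
When $\chi=1$, the left side is also at least $v\ge t_k$, and $(1+\sqrt2)^{-2}<0.172$. Now apply (2.7). ∎

### 2.3. Consecutive short steps

A short step of (N) may amplify the component at $c$. The next lemma shows that this is always paid for two steps earlier.

**Lemma 2.4.** *Consider $\ell$ consecutive short steps $k$ of (N), with (2.5) valid at each index $k-2$. Then*
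$$\prod_k\big(|1-t_k|+z/32\big)\le12\,e^{-z\ell/8}.$$

*Proof.* By Lemma 2.1, all these steps have $t_k\le4$. Call a step *large* if $t_k>3/2$. Any other step has $|1-t_k|\le\max\{1-z,1/2\}\le e^{-z/2}$.

Suppose that $k$ and $k+2$ are among the given steps and that $k+2$ is large. By Lemma 2.1(a), $t_k<5/4$, so $k$ is not large. If $t_k>1$, then $|1-t_k||1-t_{k+2}|\le1/4$. If $t=t_k\le1$, Lemma 2.1(b) bounds this product by
$$\max\Big\{(1-t)(4t-1),\ \frac{(1-t)(4-t)}{4-3t}\Big\}\le\max\Big\{\frac9{16},\,1-\frac t2\Big\}\le e^{-z/2}.$$

Discard the large steps among the first two, and pair each remaining large step with the step two places before it. This leaves at least $(\ell-2)/2$ disjoint singles and pairs, each with product at most $e^{-z/2}$. Adding $z/32$ to each factor raises such a product by at most $z/8+(z/32)^2\le e^{-z/4}-e^{-z/2}$. The total product is therefore at most $(3+\frac1{32})^2e^{-z(\ell-2)/8}\le12e^{-z\ell/8}$. ∎

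The following lemma covers both methods and needs no gap. It takes the place of Property (A).

**Lemma 2.5.** *Let $\lambda_*\ge1/s$ be an atom of every $\nu_k$, and put $\delta=1/(1000s)$. Call the index $k$ dominated if*
$$\int_{[0,\lambda_*)}\lambda\,d\nu_k\le\delta^2\lambda_*\,\nu_k\{\lambda_*\}.$$
*If $\ell\le s$ consecutive indices are short and dominated and have $\alpha_k\le T$, where $T\ge1$, then*
$$\prod_k|1-\alpha_k\lambda_*|\le16\,T^6e^{-\lambda_*\ell/9}.$$

*Proof.* Take $a=0$.

*Method (N).* Define $c$ by $c(1+c/128)=\lambda_*$, so that $z=c\ge128\lambda_*/129$. At a dominated index,
$$\int\lambda(\lambda-c)\,d\nu_k\ge\lambda_*\nu_k\{\lambda_*\}\,(c^2/128-c\delta^2)\ge0,$$
so (2.5) holds. The first two factors are at most $T$ each. The other steps have $t_k\le4$, and hence $|1-\alpha_k\lambda_*|\le|1-t_k|+z/32$. Lemma 2.4 bounds the whole product by $12T^2e^{-c(\ell-2)/8}$, which suffices.

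*Method (M).* Take $c=\lambda_*$. A step with $t_k\le3/2$ contributes at most $\max\{1-\lambda_*,1/2\}\le e^{-\lambda_*/9}$. By (2.3), it is enough to show that at most six steps have $t_k>3/2$.

Put $w_k=\mu_k\{\lambda_*\}\le F_k$. Domination gives $e_k\le\delta\sqrt{w_k}$. Let $j$ be the first of the given steps with $t_j>3/2$. By (2.7), $P_j>0$, and we normalize $P_j=1$. We claim that all the given indices $k\ge j$ satisfy
$$|P_k-1|\le0.005,\qquad w_k\le1.1P_k,\qquad t_k^2w_k\le4P_k,\qquad F_{k+1}\le1.005.$$

Assume this for $j\le i<k$. Then $|\sqrt{P_{i+1}}-\sqrt{P_i}|\le t_ie_i\le2\delta\sqrt{P_i}$ for these $i$, and there are fewer than $s$ of them. This gives the first inequality. If $t_k>3/2$, then (2.7) gives $(t_k^2-1)w_k\le P_k$. Otherwise $k>j$ and $w_k\le F_k\le1.005$. The second and third inequalities follow in either case, and Lemma 2.3 gives the fourth.

Now let $u$ be as in (2.4). Either $|r-1+t_k|\ge t_k/2$, and then $\|u\|\ge t_k\sqrt{w_k}/2$, or $|r-1|\ge t_k/2$, and then $\|u\|\ge t_k(\sqrt{P_k}/2-e_k)$. In both cases $\|u\|\ge t_k\sqrt{w_k}/3$, so $2t_ke_k/\|u\|\le6\delta$. Lemma 2.2 yields
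$$\bar t_{k+1}\le1.01\,(1+\max\{F_k,F_{k+1}\})\qquad(k\ge j).$$

Thus $t_k\le2.03$ for $k\ge j+3$. Let $l\ge j+3$ be the first further step with $t_l>3/2$, if there is one. Lemma 2.3 gives $F_k\le0.36$ for $k>l$, and so $t_k<3/2$ for $k\ge l+3$. Only the steps $j,j+1,j+2,l,l+1,l+2$ can have $t_k>3/2$. ∎

## 3. Convergence

### 3.1. Reduction to stationary orbits

A *stationary orbit* is a random orbit whose law is invariant under the shift of $k$. For such an orbit put
$$\Lambda=\mathbb E\log r_0,\qquad U(\lambda)=\mathbb E\log|1-\alpha_0\lambda|.$$
We use two standard facts. A stationary real sequence that is nonincreasing is almost surely constant. Also, given the position of index $0$ in the cycle, the expected sum of a stationary quantity over $h+s$ consecutive indices is $h+s$ times its mean.

We also use the endpoint inequality [16, Lemma 3], which follows from strict concavity in $\alpha$. For $0<a<b$ and $1/b\le\alpha\le1/a$,
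$$b\log(1-\alpha a)+a\log(\alpha b-1)\le(a+b)\log\frac{b-a}{b+a},\tag{3.1}$$
with equality only at $\alpha=2/(a+b)$.

**Lemma 3.1.** *Consider a sequence of stationary orbits with $\sup_j\mathbb E_j\alpha_0<\infty$ and $\inf_j\Lambda_j>-\infty$. Suppose that $(h,s)$ is fixed, or that $s_j/h_j\to\infty$. Then a subsequence converges in law to a stationary orbit, which in the second case has only short steps. Along this subsequence,*
$$\mathbb E\alpha_0\le\liminf\mathbb E_j\alpha_0,\qquad \Lambda\ge\limsup\Lambda_j,\qquad U(\xi)\ge\limsup U_j(\xi_j)\ \text{ whenever }\xi_j\to\xi\text{ in }[0,1].$$
*The same holds for stationary sequences that satisfy the definition of an orbit on each finite window only with probability tending to one.*

*Proof.* With the weak topology on measures, and with $\beta_k=0$ allowed, the sequences form a compact metrizable space. Pass to a subsequence that converges in law. By Skorokhod's theorem we may assume that it converges almost surely.

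Fatou's lemma gives the first inequality, so $\beta_k>0$ in the limit. The variables $\log\alpha_0$ are uniformly integrable. By (2.3), Fatou's lemma also applies to $\log\alpha_0-\log r_0$ and to $\log\alpha_0-\log|1-\alpha_0\xi_j|$, and this gives the other two inequalities. In particular $r_k>0$ in the limit.

The defining relations now pass to the limit by continuity. Here we use that $\bar\beta_{k+1}$ is continuous wherever $\beta_k>0$ and $\nu_k$ is not a point mass. ∎

**Lemma 3.2.** *If $\rho(A)>0$, there are a stationary orbit and a set $S$ of at least two eigenvalues such that every $\nu_k$ has support $S$ and*
$$U(\lambda)=\Lambda\ge\log\rho(A)\qquad(\lambda\in S).$$
*With $a=\min S$ and $b=\max S$, we have $\beta_k\in[a,b]$ and*
$$\Lambda\le\log\frac{b-a}{b+a},\qquad \mathbb E\alpha_0\le-\Lambda/a.\tag{3.2}$$

*Proof.* Choose runs of lengths $N_j\to\infty$ with $(\|g_{N_j+1}\|/\|g_1\|)^{1/N_j}\to\rho(A)$. Extend each periodically and shift it by a uniformly random index. Lemma 3.1 gives a stationary orbit, carried by the spectrum, with $\Lambda\ge\log\rho(A)$. Replace it by an ergodic component that satisfies the same inequality.

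By (2.1), the supports of the $\nu_k$ are nonincreasing in $k$. They are therefore constant, and by ergodicity they equal a fixed set $S$. If $S$ were a single point, a long step would give $r_k=0$. Thus $|S|\ge2$, and (2.2) gives $\beta_k\in[a,b]$.

For $\lambda\in S$,
$$\frac1{2k}\log\frac{\nu_k\{\lambda\}}{\nu_0\{\lambda\}}=\frac1k\sum_{i=0}^{k-1}\big(\log|1-\alpha_i\lambda|-\log r_i\big).$$
The left side tends to $0$ in probability, by stationarity. The right side tends to $U(\lambda)-\Lambda$ by Birkhoff's theorem. Hence $U(\lambda)=\Lambda$. Finally, (3.2) follows from (3.1) and from $\log(1-\alpha a)\le-\alpha a$. ∎

Dividing $S$ and all $\beta_k$ by $b$ gives the *normalized* orbit. It has the same $\Lambda$, and it has $b=1$ and $a\ge1/\kappa$.

### 3.2. Rates independent of the dimension

**Theorem 3.3.** *For each of (M) and (N), all $h,s\ge1$ and all $\kappa_0>1$, there is $\vartheta>0$ such that*
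$$\rho(A)\le\Big(\frac{\kappa-1}{\kappa+1}\Big)^{1+\vartheta}$$
*for every $A$, of any order, with $\kappa\ge\kappa_0$.*

*Proof.* Otherwise there are matrices $A_j$ that violate the bound with $\vartheta=1/j$. Their normalized orbits satisfy
$$\Big(1+\frac1j\Big)\log\frac{1-a_j}{1+a_j}\le\Lambda_j\le\log\frac{1-a_j}{1+a_j},$$
and $\Lambda_j$ is bounded below because $\kappa\ge\kappa_0$. We may assume that $a_j\to a\in[0,1)$. By (3.2), $\mathbb E_j\alpha_0$ is bounded. Lemma 3.1 gives a limit orbit on $[a,1]$ for which $\Lambda$, $U(a)$ and $U(1)$ are all at least $\log\frac{1-a}{1+a}$.

We claim that $\alpha_k=2/(1+a)$ almost surely. For $a>0$ this is the equality case of (3.1). For $a=0$, (3.2) gives $\mathbb E\alpha_0\le2$. Then
$$0\le U(1)=\mathbb E\log(\alpha_0-1)\le\mathbb E\alpha_0-2\le0,$$
which forces $\alpha_0=2$.

It follows that $r_k\le\frac{1-a}{1+a}$, and the bound on $\Lambda$ forces equality. So $\nu_k$ is carried by $\{a,1\}$ and does not depend on $k$. A long step shows that $\sigma_k=(1+a)/2$, so both points have positive mass. Since $r_k-1+\alpha_ka=0$, formula (2.2) gives $\bar\beta_{k+1}=1$. Every short step therefore has $\alpha_k=1\ne2/(1+a)$, a contradiction. ∎

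To quantify the gain, define
$$\gamma(h,s)=\liminf_{\kappa\to\infty}\ \kappa\,(1-\rho(A)),$$
where $A$ ranges over matrices of all orders. The corresponding constant for the SD, BB and Dai–Yang methods is $2$. Theorem 3.3 gives $\gamma(h,s)>2$.

Let $\omega=0.27846\ldots$ be the root of $1+\omega+\log\omega=0$, and put
$$C_*=2+\frac2\omega=9.1822\ldots,\qquad \Gamma(p)=\frac{C_*}2(1-p)\Big[1+\Big(\frac p{C_*}\Big)^{p/(1-p)}\Big].$$
The function $\Gamma$ is continuous and decreasing on $[0,1)$, with $\Gamma(0)=C_*$.

**Theorem 3.4.** *Let*
$$p=\frac{h+4}{h+s}\ \text{ for (M)},\qquad p=\frac{64h}{s}\log\Big(120\Big(1+\frac sh\Big)\Big)\ \text{ for (N)}.$$
*If $p<1$, then $\gamma(h,s)\ge\Gamma(p)$. In particular, $\liminf_{s/h\to\infty}\gamma(h,s)\ge C_*$ for both methods.*

*Proof.* We may assume that $\gamma=\gamma(h,s)<C_*$. Choose $A_j$ with $\kappa_j\to\infty$ and $-\kappa_j\log\rho(A_j)\to\gamma$, and take their normalized orbits. Since $a_j\ge1/\kappa_j$, (3.2) gives
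$$\Lambda_j\to0,\qquad 1\le\mathbb E_j\alpha_0\le|\Lambda_j|/a_j\le\gamma+o(1),\qquad a_j\to0.$$
Let $z_j$ be the smallest point of $S_j$ that is at least $\sqrt{a_j}$. Then
$$U_j(z_j)/z_j=\Lambda_j/z_j\to0.\tag{3.3}$$
Let $p_j$ be the probability of the event $B_j=\{\alpha_0z_j>1+\omega\}$. Pass to a subsequence along which $z_j\to z$, $p_j\to p'$ and Lemma 3.1 applies.

**Step 1: $\gamma\ge\Gamma(p')$ if $p'<1$.** The definition of $\omega$ gives
$$\log|1-v|\le-v\quad(0\le v\le1+\omega),\qquad \log|1-v|\le\omega v\quad(v\ge0).$$
Put $X_j=\mathbb E_j[\alpha_0;B_j^c]$ and $Y_j=\mathbb E_j[\alpha_0;B_j]$. By (3.3), $X_j\le\omega Y_j+o(1)$. Since $X_j+Y_j\le\gamma+o(1)$, we get
$$X_j\le2\gamma/C_*+o(1).$$
For large $j$ we also have $Y_j\le C_*$. Jensen's inequality, applied on $B_j^c$ and on $B_j$, gives
$$\Lambda_j=U_j(1)\le(1-p_j)\log\Big(\frac{X_j}{1-p_j}-1\Big)+p_j\log\frac{C_*}{p_j}.$$
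Solving for $X_j$ and letting $j\to\infty$ proves $\gamma\ge\Gamma(p')$.

It remains to show that $p'\le p$. Markov's inequality gives
$$p'\le\gamma z/(1+\omega)\le8z,\tag{3.4}$$
so we may assume that $z>0$.

The limit orbit is then carried by $\{0\}\cup[z,1]$, and it has $U(z)\ge0$ and $\mathbb E\alpha_0\le\gamma$. No $\nu_k$ is concentrated at $0$, since a later long step would have $\beta=0$. By (2.1), there are two shift-invariant alternatives. Either $\nu_k\{0\}=0$ for all $k$, in which case $z\le\alpha_kz\le1$ for all $k$, or the orbit has the gap $(0,z)$. In the second case we apply Section 2 with $a=0$, $c=z$ and $t_k=\alpha_kz$.

**Step 2: $p'\le p$ for (M).** As $1+\omega>5/4$, it suffices to show that at most four short steps of each cycle have $\alpha_kz>5/4$. Only the second alternative needs attention.

By Lemma 2.3, $\max\{1,\Phi_k\}$ is nonincreasing, and it decreases strictly when $\Phi_k>1$. Stationarity gives $\Phi_k\le1$. By (2.6), all short steps have $t_k\le2$.

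Within one block of short steps, let $i$ be the first index with $t_i>5/4$. Lemma 2.3 gives $\Phi_k\le0.35$ for the later indices $k$ of the block. Hence $t_k\le1.35$ for $k\ge i+3$, while $t_{i+2}\le10/9$ by Lemma 2.1(a).

Let $l\ge i+3$ be the first further index with $t_l>5/4$. Since $0.172\cdot1.35<1/4$, we have $\Phi_k\le1/4$ for $k>l$. Hence $t_k\le5/4$ for $k\ge l+3$, and again $t_{l+2}\le10/9$. Only the four indices $i,i+1,l,l+1$ remain.

**Step 3: $p'\le p$ for (N).** In both alternatives, the product of $|1-\alpha_kz|$ over a block of short steps is at most $12e^{-zs/8}$. In the first this is trivial, and in the second it is Lemma 2.4. For the long steps we use (2.3) and Jensen's inequality. This gives
$$0\le(h+s)U(z)\le\log12-\frac{zs}8+h\log\frac{\gamma(h+s)}h.$$
As $\gamma<10$, we get $8z\le p$, and (3.4) finishes the proof. ∎

For (M) with $(h,s)=(10,100)$ we have $p=7/55$ and $\Gamma(p)=6.153\ldots$. The next result shows that, for (M) with fixed parameters, a constant factor is all that can be gained.

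**Proposition 3.5.** *For (M) with $h\ge2$, $\gamma(h,s)<\infty$.*

*Proof.* Let $A=\operatorname{diag}(a,1)$ and write $g_k/\|g_k\|=(\cos\phi_k,(-1)^k\sin\phi_k)$. Because $h\ge2$, a cycle is determined by the angle at its first long step.

Consider first the formulas at $a=0$. A long step maps $\phi$ to $\pi/4-\phi/2$. A short step multiplies $\tan\phi_k$ by
$$\min\Big\{\frac1{\sin\phi_k}-1,\ \tan^2\frac{\phi_{k-1}-\phi_{k-2}}2\Big\}.$$
Start a cycle in $[0,\pi/18]$. By induction, all later angles of the cycle lie in $(0,\pi/4]$, consecutive angles differ, and each short multiplier lies in $(0,\tan^2(\pi/8)]$. Since $\tan^2(\pi/8)<\tan(\pi/18)$, the cycle maps $[0,\pi/18]$ continuously into $(0,\pi/18)$.

It therefore maps some interval $[\phi_*,\pi/18]$ with $\phi_*>0$ into its interior, using bounded stepsizes. By continuity the same holds for all small $a>0$, with a common bound $K$ on the stepsizes. The first gradient component then shows that $\rho(A)\ge1-K/\kappa$. ∎

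## 4. Extension to long cycles

When $s$ may depend on the problem, the gain is no longer limited to a constant factor.

### 4.1. Saving a power of the condition number

**Theorem 4.1.** *Let $1/\kappa\le\epsilon<\eta\le1$, and suppose that $A/\lambda_n$ has no eigenvalue in $(\epsilon,\eta)$. Put $D=h+8n$. If $s\ge\eta^{-1}\max\{1,5\log(1/\epsilon)\}$, then both (M) and (N) satisfy*
$$\rho(A)\le\exp\Big(-\frac{\epsilon^{-1/(2D)}}{4(h+s)\,\kappa}\Big).$$

*Proof.* We may assume that $\rho(A)>0$. Take the orbit of Lemma 3.2, without normalizing, and condition on steps $0,\dots,s-1$ being short. Realize it by gradients $g_k$ with $\|g_0\|=1$. Put $T=\sum_{k=0}^{h+s-1}\alpha_k\ge s$. By (3.2),
$$\mathbb ET\le\bar T:=(h+s)\kappa|\Lambda|.$$
Define
$$y_k^{(i)}=\sqrt{\lambda_i}\,|g_k^{(i)}|,\qquad Y_k^{(i)}=\Big(\sum_{l\le i}(y_k^{(l)})^2\Big)^{1/2},\qquad E_k=\sqrt\epsilon\,e^{\epsilon T}+e^{-\eta k/9}.$$
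We prove by induction on $i$ that
$$Y_k^{(i)}\le(4T)^{8(i-1)}E_k\qquad(0\le k\le s).\tag{4.1}$$

If $\lambda_i\le\epsilon$, this follows from $|1-\alpha\lambda|\le e^{\alpha\epsilon}$ on $[0,\epsilon]$. That case includes $i=1$. An eigenvalue outside $S$ contributes nothing.

So let $\lambda_i\ge\eta$ lie in $S$, and use Lemma 2.5 with $\lambda_*=\lambda_i$. Given $k$, let $j$ be the last index in $[0,k]$ that is not dominated, or $j=0$ if there is none. In the first case $y_j^{(i)}\le1000s\,Y_j^{(i-1)}$, and in the second $y_j^{(i)}\le1\le E_0$. Either way,
$$y_j^{(i)}\le1000\,T\,(4T)^{8(i-2)}E_j.$$
The indices $j+1,\dots,k-1$ are short and dominated, so
$$y_k^{(i)}\le16\,T^7e^{-\eta(k-j-1)/9}\,y_j^{(i)}\le18000\,T^8(4T)^{8(i-2)}E_k.$$
Since $18001<4^8$, this proves (4.1).

Step $s$ is long, so $\alpha_s=\|g_k\|/\|Ag_k\|$, with $k=s$ for (M) and $k=s-1$ for (N). For this $k$ we have $\|g_k\|\le T\,Y_k^{(n)}$, and the assumption on $s$ gives $E_k\le3\sqrt\epsilon\,e^{\epsilon T}$. At most $h+1$ further steps lead to $g_{h+s}$. By (2.3) and (4.1),
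$$\|g_{h+s}\|\le3\sqrt\epsilon\,e^{\epsilon T}\,T^{h+2}(4T)^{8(n-1)}\le e^{-2}\sqrt\epsilon\,e^{\epsilon T}(4T)^D.$$
Take logarithms and expectations. Jensen's inequality and $\epsilon\ge1/\kappa$ give
$$-\epsilon\bar T\le(h+s)\Lambda\le-2+\tfrac12\log\epsilon+\epsilon\bar T+D\log(4\bar T).$$
If $\epsilon\bar T\le1$, this yields $4\bar T\ge\epsilon^{-1/(2D)}$. If $\epsilon\bar T>1$, the same bound is trivial. The theorem follows from $\log\rho(A)\le\Lambda=-\bar T/((h+s)\kappa)$. ∎

Every spectrum has a gap to which this theorem applies.

**Corollary 4.2.** *Let $D=h+8n$ and $\tau=\frac12(4D)^{1-n}$. For every $A$ with $n$ distinct eigenvalues there is an $s$ such that both (M) and (N) satisfy*
$$\rho(A)\le\exp\Big(-\frac{\kappa^{\tau-1}}{84D}\Big).$$

*Proof.* Put $\eta_i=\kappa^{-(4D)^{-i}}$. The $n-1$ intervals $(\eta_{i-1},\eta_i)$, $1\le i\le n-1$, are disjoint and lie in $(1/\kappa,1)$, which contains only $n-2$ eigenvalues. So one of these intervals contains no eigenvalue.

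Call it $(\epsilon,\eta)$. Then $\epsilon=\eta^{4D}$ and $\eta^{-1/2}\ge\kappa^\tau$. The choice $s=\lceil20D\eta^{-3/2}\rceil$ is admissible in Theorem 4.1, because $\log(1/\eta)\le\eta^{-1/2}$. It remains to insert $\epsilon^{-1/(2D)}=\eta^{-2}$ and $h+s\le21D\eta^{-3/2}$. ∎

### 4.2. Removing the smallest eigenvalue

**Theorem 4.3.** *Fix $A$. For (N), and also for (M) if $\lambda_2\ge2\lambda_1$,*
$$\limsup_{s/h\to\infty}\rho(A)\le\frac{\lambda_n-\lambda_2}{\lambda_n+\lambda_2}.\tag{4.2}$$
*Moreover, for all $h,s\ge1$, method (N) satisfies*
$$\rho(A)^{h+s}\le12\,\kappa^he^{-z_0s/8},\qquad z_0=\frac{\lambda_2-\lambda_1}{\lambda_n-\lambda_1}.\tag{4.3}$$

*Proof.* Take the orbit of Lemma 3.2. If $\lambda_1\notin S$, then (3.2) gives $\rho(A)\le\frac{\lambda_n-\lambda_2}{\lambda_n+\lambda_2}\le e^{-2z_0}$, which is enough for both claims. So let $a=\lambda_1\in S$, and let $c$ be the next point of $S$. The orbit has the gap $(a,c)$, with $z\ge z_0$.

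To prove (4.3), bound $|1-\alpha_kc|$ by $\kappa$ at long steps and by $|1-t_k|$ at short steps. Then apply Lemma 2.4 to $(h+s)\Lambda=(h+s)U(c)$.

To prove (4.2), take $s_j/h_j\to\infty$ along which the factors tend to some $\rho>0$. We may assume that $S$ does not depend on $j$. Lemma 3.1 gives a limit orbit with only short steps and with $U(\lambda)\ge\log\rho$ on $S$. The support $S'\subset S$ of its measures may be random, but it does not depend on $k$. We claim that $\beta_0\ge c$ almost surely.

**Case 1: $a\notin S'$.** Then every $\sigma_k$ is at least $c$, and so is $\beta_0$.

**Case 2: $S'=\{a\}$.** Along the almost surely convergent approximating orbits, $\Phi_{-2}$ and $\Phi_{-1}$ tend to $0$. By (2.6), $t_0\le1$ in the limit, that is, $\beta_0\ge c$.

**Case 3: $a\in S'$ and $|S'|\ge2$.** We show that this case has probability zero. Otherwise condition on one such set $S'$, and apply Section 2 with its second point $c'$ in place of $c$. The sequence $W_k=\nu_k\{c'\}/\nu_k\{a\}$ is positive and stationary, and $W_{k+1}=(1-t_k)^2W_k$. For (N), Lemma 2.4 gives $W_k\to0$, which is impossible.

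For (M), put $\Psi_k=\max\{1,\Phi_{k-2},\Phi_{k-1},\Phi_k\}$, so that $t_k\le1+\Psi_k$ by (2.6). Since $c'\ge2a$, the number $\chi$ in Lemma 2.3 satisfies $\chi\ge1/(1+2t_k)\ge1/(5\Psi_k)$. Therefore
$$(\sqrt\chi+\sqrt{1+\chi})^2\ge1+2\chi+2\sqrt\chi>1+1/\Psi_k.$$
Lemma 2.3 now gives $\Phi_{k+1}<\Psi_k$ if $t_k>1$, and $\Phi_{k+1}\le(1-t_k)\Psi_k+t_k$ if $t_k\le1$.

Hence $\Psi_k$ is nonincreasing, and it decreases strictly within three steps whenever it exceeds $1$. Stationarity forces $\Psi_k=1$, so $t_k\le2$. Then $W_k$ is nonincreasing, hence constant, and so $t_k=2$ for all $k$. But then $\Phi_k<1$ for all $k$, and (2.6) gives $t_k<2$. This contradiction proves the claim.

Let $b=\max S$. If $c=b$, then $\beta_0=b$ and $U(b)=-\infty$, contrary to $\rho>0$. Otherwise (3.1), applied on $[c,b]$, gives
$$\rho\le\frac{b-c}{b+c}\le\frac{\lambda_n-\lambda_2}{\lambda_n+\lambda_2}.\qquad∎$$

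**Remark 1.** By (4.3), any $s\ge\max\{h,\,16z_0^{-1}\log(12\kappa^h)\}$ gives $\rho(A)\le e^{-z_0/32}$ for (N). When $z_0$ is bounded below, cycles of length $O(h\log\kappa)$ thus give a factor independent of $\kappa$. On the same matrices the SD, BB and Dai–Yang methods have worst-case factor $q$.

**Remark 2.** The proofs for (N) use only that $\sigma_k$ is a continuous function of $\nu_k$, scales with $A$, and lies between the mean and the root mean square of $\nu_k$. Every result for (N) therefore also holds for the variant in [9, Section 4] that replaces $\alpha_{k-1}^{AOPT}$ by the first BB stepsize. In particular, one short step per cycle already lowers the sharp BB factor of [16].

## 5. Conclusions

The $R$-linear convergence theorem of [9] has been strengthened to bounds below the sharp factor of the SD and BB methods. These bounds hold from every starting point and require no change in the algorithms. For fixed cycles we gain a constant factor in $1-\rho(A)$, independently of the dimension. For suitably long cycles we gain a power of $\kappa$ in each fixed dimension, and an isolated smallest eigenvalue ceases to affect the bound.

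The results concern asymptotic factors in exact arithmetic, and we have not estimated the constant $C$ in $\|g_k\|\le C\theta^k\|g_1\|$. We do not know whether $C_*$ is the true limit of $\gamma(h,s)$, or whether the very small exponent $\tau$ in Corollary 4.2 can be made independent of $n$.
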